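\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,hmargin=1.0in,vmargin=1.0in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\side}{side}

\title{Degree versus Accuracy for Flowtree in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Flowtree estimates the Wasserstein-$1$ distance by finding a flow that is optimal on a tree and pricing that flow in the ground metric. Lower bounds for metric embeddings do not apply to such an estimate, so one may hope to make it much more accurate by choosing a better tree.

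We show how far this can go in the plane. For distributions with at most $s$ atoms on the $s\times s$ grid, nearest neighbor search with Flowtree on any tree of degree at most $\Delta$ has approximation factor $\Omega(\log s/\log(\Delta\log s))$. The tree may depend on the dataset, though not on the individual query, and ties among its optimal flows may be broken in the best possible way. For trees of height $O(\log s)$ the bound improves to $\Omega(\log s/\log\Delta)$. Together with a classical grid construction, this shows that for $5\le\Delta\le s$ the optimal factor is $\Theta(\log s/\log\Delta)$ whenever $\Delta\ge\log s$ or the height is limited to $3\log s$. For deeper trees of smaller degree, a gap of $O(\log\log s)$ remains.
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be distributions on a finite set $X\subset\R^d$. A \emph{flow} from $\mu$ to $\nu$ is a nonnegative function $f$ on $X\times X$ with marginals $\mu$ and $\nu$. The Wasserstein-$1$ distance is the cost of the cheapest flow:
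\begin{equation}\label{eq:w1}
W_1(\mu,\nu)=\min_f\cost(f),\qquad \cost(f)=\sum_{x,y\in X}f(x,y)\cdot\norm{x-y}.
\end{equation}
In nearest neighbor search we preprocess a dataset $\mu_1,\ldots,\mu_n$ and then receive a query $\nu$. All of these distributions have supports of size at most $s$. We want an \emph{$\alpha$-approximate nearest neighbor}, meaning some $\mu_i$ with $W_1(\mu_i,\nu)\le\alpha\cdot\min_jW_1(\mu_j,\nu)$.

The Flowtree algorithm of Backurs, Dong, Indyk, Razenshteyn and Wagner~\cite{BDIRW} builds one random quadtree on $X$. To compare two distributions, it finds a flow $f$ that is optimal for the tree metric and reports $\cost(f)$. The estimate is never too small. It therefore only has to be accurate for the true nearest neighbor, and the approximation factor does not depend on $n$.

Nothing in this scheme requires a quadtree. One could learn the tree from the dataset, choose carefully among the optimal flows, or keep many trees and take the smallest estimate. The usual obstruction to trees, that they must stretch some short distances, does not rule out large gains. Flowtree pays nothing for a stretched pair as long as the two points are still matched to each other.

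In this work we bound the gain from all of these changes at once. The bounds hold already for $d=2$, which is the setting of images viewed as distributions over pixels. This is the lowest dimension possible, since on a line the sorted order gives an optimal flow.

\subsection{Prior work}

Tree approximations of $W_1$ go back to Charikar~\cite{Cha} and to Indyk and Thaper~\cite{IT}. For Flowtree, \cite{BDIRW} proved a factor of $O(\log s\cdot\log(d\Phi))$, where $\Phi$ is the coordinate range, and a factor of $O(\log^2s)$ for uniform distributions.\footnote{Their analysis uses the $\ell_1$ ground metric, which in the plane is within a factor $\sqrt2$ of the Euclidean one.} Their lower bound concerns the estimate that uses the tree cost, and they give none for Flowtree. Chen, Jayaram, Levi and Waingarten~\cite{CJLW} improved the factor for uniform distributions to $\widetilde O(\log s)$, using a variant of the quadtree. Later work adapted Flowtree to persistence diagrams~\cite{CW}, ran it on kd-trees~\cite{TOKN}, and learned trees for $W_1$ from data~\cite{CTW}. In the plane, grids with a large branching factor and an exact computation at each node give better approximations. This idea appears in the work of Agarwal and Varadarajan~\cite{AV} and Indyk~\cite{Ind}; see also~\cite{ABIW}.

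The known lower bounds that cover whole classes of methods concern embeddings and sketches. On the Hamming cube a logarithmic loss arises at a single distance scale, from the dimension~\cite{KN,AIK}. On the $M\times M$ grid, spanning trees have average stretch $\Omega(\log M)$~\cite{AKPW}. Embedding $W_1$ over this grid into $L_1$ requires distortion $\Omega(\sqrt{\log M})$ by Naor and Schechtman~\cite{NS}, and $\Omega(\log M)$ by recent work of Gartland and Ostrovskii~\cite{GO}, extended to higher dimensions in~\cite{GORY}. These results do not bound Flowtree, which is not an embedding. Indeed, with large degree it beats them (Theorem~\ref{thm:upper}). We know of no earlier lower bound for Flowtree on arbitrary trees in a fixed dimension.

The closest precedent for our argument is the universal traveling salesman problem, where one order of the plane must give short tours for all subsets. Bertsimas and Grigni~\cite{BG} defeated a space-filling order with points along a line. Hajiaghayi, Kleinberg and Leighton~\cite{HKL} and Kravaris~\cite{Kra} treated all orders through a dichotomy: an order either fails badly at one scale, or fails a little at many scales along a random line. We borrow this outline. Our instances and their analysis are different, since we deal with trees and with signed masses. We also use the light edges of Sleator and Tarjan~\cite{ST}.

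\subsection{Our results}

\paragraph{Lower bounds.}
We construct a dataset and a list of queries on the $s\times s$ grid, with all weights multiples of $1/s$, on which \emph{every} tree of the given degree fails for almost all of the queries.
\begin{itemize}
\item\textit{All trees:} With degree at most $\Delta$, the approximation factor is $\Omega(\log s/\log(\Delta\log s))$. For binary trees this is $\Omega(\log s/\log\log s)$.
\item\textit{Shallow trees:} If the height is also $O(\log s)$, the factor is $\Omega(\log s/\log\Delta)$. For quadtrees and balanced kd-trees this is $\Omega(\log s)$.
\end{itemize}
The tree may be chosen with knowledge of the dataset and of the whole list of queries, and the algorithm may use the cheapest of its optimal flows. With a correspondingly larger instance, the bounds also hold for the best of $2^{s^{\Omega(1)}}$ trees. They do not apply to algorithms that build a new tree for each query. The results are asymptotic, and we have not tried to optimize the constants.

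\paragraph{Tightness.}
For $5\le\Delta\le s$, the grid construction mentioned above can be run as a Flowtree of degree at most $\Delta$ and logarithmic height, with factor $O(\log s/\log\Delta)$. So the second bound is tight for all such $\Delta$, and the first is tight when $\Delta\ge\log s$. In particular, a constant factor requires degree $s^{\Omega(1)}$. We do not determine whether a deep tree of constant degree can attain $o(\log s)$.

\paragraph{Technique.}
The main step is a lower bound for points on a line. For any tree, a random instance makes Flowtree lose a factor proportional to the average number of light edges above a point. On a line this number can be constant. We show that in the plane, a tree that keeps it small on the rows and columns of a grid loses even more on a sparse two-dimensional instance.

\section{Preliminaries: Flowtree on an Arbitrary Tree}\label{sec:prelim}

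Logarithms are in base $2$, the norm is Euclidean, and $[s]=\{1,\ldots,s\}$. We use \eqref{eq:w1} for any two measures of equal total mass.

\paragraph{Trees.}
A \emph{tree on $X$} is a finite rooted tree with positive edge lengths whose leaves are the points of $X$.\footnote{Trees with points at internal nodes, such as sorted orders, are covered by attaching each such point as a new leaf, provided that the algorithm leaves the common mass of $\mu$ and $\nu$ in place. This raises the degree by at most one.} Its \emph{degree} is the largest number of neighbors of a node. Its \emph{height} is the largest number of edges on a path down from the root. For $Y\subseteq X$ and a node $v$, we write $Y(v)$ for the set of points of $Y$ below $v$. A \emph{cut} of the tree is the set of points on either side of an edge.

\paragraph{Optimal flows.}
A flow \emph{respects} a set $S$ if it does not move mass both into and out of $S$. Every flow carries at least $|\mu(S)-\nu(S)|$ mass across the edge that defines a cut $S$, with equality exactly when it respects $S$. Greedy matching from the leaves upward respects all cuts at once. Hence a flow is optimal for the metric of a tree $T$ if and only if it respects every cut of $T$. We call such a flow \emph{$T$-optimal}. This property does not depend on the root or on the edge lengths.

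Flowtree on $T$ estimates $W_1(\mu,\nu)$ by $\cost(f)$ for some $T$-optimal flow $f$, and returns a data distribution with the smallest estimate. However $f$ is chosen, the estimate is at least
\[
F_T(\mu,\nu)=\min\{\cost(f): f\text{ is a $T$-optimal flow from $\mu$ to $\nu$}\}.
\]
We use two simple facts.
\begin{itemize}
\item[(F1)] If $\mu$ and $\nu$ are integer-valued, then an integer flow attains $F_T(\mu,\nu)$. This holds because the $T$-optimal flows form a face of the transportation polytope, whose vertices are integral.
\item[(F2)] If $\mu(x)=\nu(x)$, then a $T$-optimal flow moves no mass into or out of $x$. This holds because $\{x\}$ is a cut.
\end{itemize}

\paragraph{The role of the degree.}
On a star, every flow that leaves common mass in place is optimal, so $F_T=W_1$. Some bound on the degree is therefore necessary when ties are broken freely. It is unnecessary for an implementation that merges the children of each node one at a time, in an order stored with the tree, and matches as much as possible at each merge. Such a flow is optimal for a binary refinement of the tree, so Theorem~\ref{thm:all} below applies with $\Delta=3$.

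\section{Flowtree in the Plane}

\subsection{Worst-case bounds}

An \emph{$(s,N)$-instance} consists of $2N$ data distributions and $N$ queries on $X=[s]^2$, in which all weights are integer multiples of $1/s$. We say that it \emph{defeats} a class of trees \emph{at factor $\alpha$} if the following holds for every $r\ge1$. For any $r$ trees in the class and any choice of optimal flows, ranking the dataset by the minimum, or by the average, of the $r$ Flowtree estimates yields an $\alpha$-approximate nearest neighbor for fewer than $rs$ of the queries. Plain Flowtree is the case $r=1$.

Our main result is the following. The proofs of all statements in this section are in the appendix.

\begin{theorem}[Lower bound for all trees]\label{thm:all}
There is a constant $c>0$ such that for all integers $s\ge4$, $\Delta\ge3$ and $1\le N\le2^{s^{1/5}}$, some $(s,N)$-instance defeats the trees of degree at most $\Delta$ at factor
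\[
c\cdot\frac{\log s}{\log(\Delta\log s)} .
\]
\end{theorem}

For example, for large $s$ we can take $N=s^2$, and then every tree succeeds on less than a $1/s$ fraction of the queries. If the tree is random, averaging gives a fixed query whose success probability is below $1/s$. For shallow trees we can remove the $\log s$ from the denominator.

\begin{theorem}[Lower bound for shallow trees]\label{thm:shallow}
There is a constant $c>0$ such that for all integers $s\ge4$, $\Delta\ge3$, $h\ge\log s$ and $1\le N\le2^{s^{1/5}}$, some $(s,N)$-instance defeats the trees of degree at most $\Delta$ and height at most $h$ at factor
\[
c\cdot\frac{\log s}{\log(\Delta h/\log s)} .
\]
\end{theorem}

In both proofs, the nearest neighbor of a failed query is outranked by a specific decoy, and no other data distribution is an acceptable answer. Repeating the decoys pushes the nearest neighbor out of a candidate list of any prescribed length. So reranking such a list exactly, as in the pipelines of~\cite{BDIRW}, does not avoid the bounds.

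The matching upper bound recasts the construction of~\cite{AV,Ind} as a Flowtree. We claim no novelty for the construction, and include a proof for completeness.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\Delta\ge5$, and let $X\subset\R^2$ be finite, with minimum distance $1$ and diameter $\Phi$. There is a random tree on $X$ of degree at most $\Delta$ and height at most $\log\Phi+3$, and a rule for choosing optimal flows that solves one transportation problem on at most $\Delta$ points per node, with the following property. For every dataset and query with supports of size at most $s$, with probability at least $0.99$ Flowtree returns an $O(1+\log s/\log\Delta)$-approximate nearest neighbor.
\end{theorem}

\begin{corollary}[Tight tradeoff]\label{cor:tight}
Let $5\le\Delta\le s$ and $X=[s]^2$. Consider the best factor that Flowtree can guarantee with probability $0.99$, for every dataset and query with supports of size at most $s$. Allow any rule for choosing optimal flows, and any random tree of degree at most $\Delta$ that depends on the dataset but not on the query. If $\Delta\ge\log s$, this factor is $\Theta(\log s/\log\Delta)$. If the height is limited to $3\log s$, it is $\Theta(\log s/\log\Delta)$ for all $5\le\Delta\le s$.
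\end{corollary}

\subsection{Random configurations}\label{sec:random}

A \emph{dipole} is an ordered pair of points, called its \emph{source} and its \emph{sink}. A \emph{configuration} $P$ is a finite list of dipoles. Let $\mu_P$ place one unit of mass at each source and $\nu_P$ one unit at each sink, with multiplicity. We write $F_T(P)=F_T(\mu_P,\nu_P)$. The total length of the dipoles, denoted $\len(P)$, is an upper bound on $W_1(\mu_P,\nu_P)$. Our goal is a single random configuration such that $\E F_T(P)$ is much larger than $\E\len(P)$ for every $T$. It will be a mixture of two kinds.

\paragraph{Lines.}
Let $L$ consist of $M$ consecutive points in a row or a column of $X=[s]^2$. The \emph{line configuration} $P_L$ has one dipole on each of the $M-1$ pairs of neighboring points. The orientations are independent and uniform.

Call the edge from a node $u$ to its child $v$ \emph{light for $L$} if $|L(v)|\le|L(u)|/2$. At most one edge from a node to its children is not light. For $t\in L$, let $\ell_L(t)$ be the number of light edges between the root and $t$.

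\begin{lemma}[Lines]\label{lem:line}
For every tree $T$ on $X$, rooted at any node that is not a point of $X$,
\[
\E F_T(P_L)\ge2^{-18}\sum_{t\in L}\ell_L(t)-2M .
\]
\end{lemma}

To see why this should hold, suppose that $L(v)$ is an interval. With probability $1/2$ the dipoles at its two ends point the same way. The interval is then balanced and must be matched internally, so relative to the dipoles, one unit of mass has to travel from one end to the other. Nested intervals make independent demands on the direction of this travel, and each change of direction needs a further unit. The proof has to deal with sets $L(v)$ that are far from being intervals.

A shallow tree has many light edges, which gives Theorem~\ref{thm:shallow}. For deep trees we need the second dimension.

\paragraph{Clouds.}
Let $G\subseteq X$ be an $M\times M$ subgrid. Fix an integer $\rho\ge1$ and put $K=1440\rho^2$. Let $\lambda$ be a divisor of $M$ with $J=M/\lambda\ge2K$, and divide $G$ into $J^2$ square \emph{blocks} of side $\lambda$. Two blocks are \emph{adjacent} if they share a side. The \emph{cloud} $P_\lambda$ is generated as follows. For each pair of adjacent blocks independently, with probability $1/K$, pick a uniform point in each of the two blocks and join them by a uniformly oriented dipole. Every dipole has length at most $3\lambda$, so
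\begin{equation}\label{eq:budget}
\E\len(P_\lambda)\le\Lambda_\lambda,\qquad\text{where}\quad\Lambda_\lambda=3\lambda\cdot\frac{2J(J-1)}{K}=\frac{6M(J-1)}K\ge M .
\end{equation}

To analyze a tree $T$, we root it at a \emph{centroid} for $G$. This is a node whose removal leaves at most half of $G$ in each component. Such a node exists, and it is not a point of $X$. At scale $\lambda$, call a node $v$ \emph{big} if $|G(v)|>(K\lambda)^2$. The root is big and the leaves are not. The \emph{anchor} of $x\in G$ is its lowest big ancestor. Pick a uniform pair of adjacent blocks and an independent uniform point in each, and let $\eta_\lambda$ be the probability that the two points have different anchors.

\begin{lemma}[Clouds]\label{lem:cloud}
For every tree $T$ on $X$, we have $\E F_T(P_\lambda)\ge\eta_\lambda\rho\Lambda_\lambda/120$.
\end{lemma}

So a tree that handles clouds well must give most nearby pairs the same anchor. The next lemma shows that the rows and columns then see many light edges.

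\begin{lemma}[Common anchors force light edges]\label{lem:light}
Let $T$ have degree at most $\Delta$ and be rooted at a centroid for $G$. Let $M$ and $m$ be powers of two with $m\ge2\cdot10^5\Delta K$ and $m^{k+1}\le M$. If $\eta_{m^j}\le1/100$ for all $j\in[k]$, then
\[
\sum_L\sum_{x\in L}\ell_L(x)\ge\frac34kM^2,
\]
where $L$ ranges over the $2M$ rows and columns of $G$.
\end{lemma}

\paragraph{From configurations to datasets.}
Finally, a gap in expectation can be turned into one instance that is hard for all trees at once.

\begin{lemma}[Amplification]\label{lem:amp}
Let $s$ be larger than a suitable absolute constant, let $M\le s^{1/100}$ and $\gamma\ge5$, and let $\mathcal T$ be a nonempty class of trees on $[s]^2$. Suppose that on every $M\times M$ subgrid there is a random configuration $P$ of at most $2M^2$ dipoles such that
\[
\E\len(P)\le M\qquad\text{and}\qquad\E F_T(P)\ge\gamma M\quad\text{for all }T\in\mathcal T.
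\]
Then for every $1\le N\le2^{s^{1/5}}$, some $(s,N)$-instance defeats $\mathcal T$ at factor $\gamma/5$.
\end{lemma}

\appendix

\section{Proofs}

\subsection{Line Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Identify $L$ with $[M]$. For $e\in[M-1]$, dipole $e$ is $(e,e+1)$ if $\eps_e=1$ and $(e+1,e)$ if $\eps_e=-1$, where the $\eps_e$ are independent uniform signs. Regard its source and its sink as two \emph{tokens}, of charge $+1$ and $-1$. By (F1), for each outcome of the signs we can fix a perfect matching between source tokens and sink tokens that costs $F_T(P_L)$ and respects every set $L(v)$.

\medskip\noindent{\bf Crossings.}
Fix $t\in[M]$. Call the tokens of the dipoles $e<t$ \emph{left}, and all other tokens \emph{right}. A matched pair \emph{crosses} $t$ if it has one token of each kind. For $Q\subseteq L$, let $w_t(Q)$ be the number of pairs that cross $t$ and have both tokens in $Q$. A pair with tokens from dipoles $e$ and $e'$ crosses $|e-e'|$ values of $t$, and its length is at least $|e-e'|-1$. Therefore
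\begin{equation}\label{eq:cross}
F_T(P_L)\ge\sum_tw_t(L)-M .
\end{equation}

Let $a(Q)$ be the signed count of the pairs counted by $w_t(Q)$, where a pair contributes $+1$ if its source is left and $-1$ otherwise. For $Q'\subseteq Q$ we have
\begin{equation}\label{eq:diff}
w_t(Q)-w_t(Q')\ge|a(Q)-a(Q')| .
\end{equation}
Define
\[
a^-(Q)=\sum_{e<t}\eps_e\bigl(\mathbf 1_Q(e)-\mathbf 1_Q(e+1)\bigr),\qquad
a^+(Q)=-\sum_{e\ge t}\eps_e\bigl(\mathbf 1_Q(e)-\mathbf 1_Q(e+1)\bigr).
\]
The left tokens in $Q$ have total charge $a^-(Q)$, and the right tokens in $Q$ have total charge $-a^+(Q)$. Hence $a^-(Q)-a(Q)$ is the charge of the left tokens in $Q$ that are matched outside $Q$, and $a(Q)-a^+(Q)$ is the charge of the right tokens in $Q$ that are matched outside $Q$. If the matching respects $Q$, then all of these tokens have the same sign. Thus, for $Q=L(v)$ or $Q=\emptyset$,
\begin{equation}\label{eq:between}
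\min\{a^-(Q),a^+(Q)\}\le a(Q)\le\max\{a^-(Q),a^+(Q)\} .
\end{equation}
The two bounds do not depend on the matching. This is how we handle arbitrary tie-breaking.

Let $\partial Q$ be the set of $e\in[M-1]$ such that exactly one of $e,e+1$ lies in $Q$. Split it into $\partial^-Q=\{e\in\partial Q:e<t\}$ and $\partial^+Q=\{e\in\partial Q:e\ge t\}$. Then $a^\pm(Q)$ is a sum of independent uniform signs indexed by $\partial^\pm Q$.

\medskip\noindent{\bf Good pairs.}
Put $Q_0(t)=L$. For $1\le j\le\ell_L(t)$, put $Q_j(t)=L(v)$, where $v$ is the lower end of the $j$th light edge on the way from the root to $t$. For larger $j$, put $Q_j(t)=\emptyset$. We call the nonempty sets $Q_j(\cdot)$ the sets of \emph{level} $j$. They partition $\{t:\ell_L(t)\ge j\}$, and $|Q_{j+1}(t)|\le|Q_j(t)|/2$.

Consider a pair $(t,j)$ with $0\le j\le\ell_L(t)$, and let $Q=Q_j(t)$. Call the pair \emph{degenerate} if $\partial^-Q$ or $\partial^+Q$ is empty. In that case $Q$ contains $1$ or $M$. So there are at most $\sum_{j\ge0}2\cdot2^{-j}M=4M$ degenerate pairs. For any other pair define
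\[
i=\bigl\lfloor\log\min\{|\partial^-Q|,|\partial^+Q|\}\bigr\rfloor,\qquad Q'=Q_{j+i+12}(t).
\]
We call $i$ the \emph{index} of the pair. The pair is \emph{good} if
\begin{equation}\label{eq:good}
|\partial^-Q\cap\partial Q'|\le\frac{|\partial^-Q|}{65}\qquad\text{and}\qquad|\partial^+Q\cap\partial Q'|\le\frac{|\partial^+Q|}{65},
\end{equation}
and it is \emph{bad} otherwise. None of these notions depends on the signs.

We now count the bad pairs. Fix a set $Q$ of level $j$ and an index $i$. If $t\in Q$ and $(t,j)$ has index $i$, then $|\partial^-Q|\in[u,2u]$ for some $u\in\{2^i,|\partial Q|/2\}$, according to whether $\partial^-Q$ is the smaller or the larger part of $\partial Q$. If the first inequality in \eqref{eq:good} fails, then $\partial Q'$ contains more than $u/65$ of the $2u$ leftmost elements of $\partial Q$.

An element $e\in\partial Q$ has exactly one endpoint in $Q$, and $e\in\partial Q'$ only if this endpoint is in $Q'$. The sets of level $j+i+12$ are disjoint, so for each $u$ at most $130$ of them can play the role of $Q'$. The second inequality in \eqref{eq:good} is symmetric. Thus the points $t\in Q$ for which $(t,j)$ is bad and has index $i$ lie in at most $520$ sets, each of size at most $2^{-i-12}|Q|$. Summing over $i\ge0$ gives at most $\frac{1040}{4096}|Q|\le|Q|/2$ points. Summing over all $j$ and $Q$, we conclude that
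\begin{equation}\label{eq:count}
\#\{\text{good pairs}\}\ge\frac12\sum_t\ell_L(t)-4M .
\end{equation}

\medskip\noindent{\bf The gain from a good pair.}
Let $(t,j)$ be good, with $i,Q,Q'$ as above. Write $a^-(Q)=Y+Z$, where $Y$ collects the terms in $\partial^-Q\cap\partial Q'$ and $Z$ collects the $z$ terms in $\partial^-Q\setminus\partial Q'$. By \eqref{eq:good}, we have $z\ge\frac{64}{65}2^i$ and $\E Y^2\le z/64$. Also, $Z$ is independent of $(Y,a^-(Q'))$. Now
\begin{align*}
\Pr[a^-(Q')\le0]&\ge1/2&&\text{by symmetry,}\\
\Pr[|Y|\ge\sqrt z/4]&\le1/4&&\text{by Chebyshev's inequality,}\\
\Pr[Z\ge\sqrt z/2]&\ge3/32&&\text{by symmetry and Paley--Zygmund for $Z^2$, as $\E Z^4\le3z^2$.}
\end{align*}
So with probability at least $3/128$ we have both $a^-(Q')\le0$ and $a^-(Q)\ge\sqrt z/4\ge2^{i/2}/5$. The same holds for $a^+$, and independently, since $a^+$ uses different signs. When both events occur, \eqref{eq:between} gives $a(Q')\le0$ and $a(Q)\ge2^{i/2}/5$. By \eqref{eq:diff} and the inequality $2^{i/2}\ge(i+12)/12$,
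\begin{equation}\label{eq:gain}
\E\bigl[w_t(Q_j(t))-w_t(Q_{j+i+12}(t))\bigr]\ge\Bigl(\frac3{128}\Bigr)^2\cdot\frac{2^{i/2}}5\ge2^{-17}(i+12).
\end{equation}

\medskip\noindent{\bf Summing the gains.}
Fix $t$. Choose the smallest $j$ such that $(t,j)$ is good, and let $i$ be its index. Next choose the smallest $j'\ge j+i+12$ such that $(t,j')$ is good, and continue in this way. The resulting intervals $[j,j+i+12)$ are disjoint and contain every level that is good for $t$. The sequence $w_t(Q_j(t))$ is nonnegative and nonincreasing in $j$. So adding \eqref{eq:gain} over these intervals gives
\[
\E w_t(L)\ge2^{-17}\cdot\#\{j:(t,j)\text{ is good}\}.
\]
The lemma follows by summing over $t$ and using \eqref{eq:cross} and \eqref{eq:count}.
\end{proof}

\subsection{Cloud Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:cloud}]
{\bf Isoperimetry.}
Let $U\subseteq G$ satisfy $(K\lambda)^2<|U|\le M^2/2$. Pick an independent uniform point $x_B$ in each block $B$. We claim that
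\begin{equation}\label{eq:iso}
\sum_{\{B,B'\}\text{ adjacent}}\Pr[U\text{ separates }x_B\text{ from }x_{B'}]\ge K/2 .
\end{equation}
Color $B$ black if $x_B\in U$, and white otherwise. The number of black blocks has mean $\omega=|U|/\lambda^2\in(K^2,J^2/2]$ and variance at most $\omega$. By Chebyshev's inequality it is within $\omega/2$ of its mean with probability at least $1/2$. In that case each color has at least $K^2/2$ blocks.

It suffices to show that the number $b$ of adjacent pairs with different colors is then at least $K$. This is clear if $b\ge J$. Otherwise, some row of blocks and some column of blocks are monochromatic. Every row meets every column, so all monochromatic rows and columns have the same color. The other color appears only where a mixed row meets a mixed column. There are at most $b$ mixed rows and columns in total. Hence $(b/2)^2\ge K^2/2$, which proves \eqref{eq:iso}.

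\medskip\noindent{\bf Breaking a dipole.}
Fix a pair of adjacent blocks. Condition on it having a dipole $(x,y)$ whose endpoints have different anchors. If each of the two anchors were an ancestor of both points, they would be equal. So one of them, say $v$, is an ancestor of exactly one of $x,y$. The node $v$ is big and is not the root. Since the root is a centroid, \eqref{eq:iso} applies to $U=G(v)$. Let $S$ be the cut that is defined by the edge above $v$ and contains $x$. Then $y\notin S$.

The other pairs of blocks are independent of the conditioning and of each other. By \eqref{eq:iso}, the expected number of their dipoles that are separated by $S$ is at least $(K/2-1)/K\ge1/4$. So at least one is separated with probability at least $1-e^{-1/4}\ge1/5$. Each separated dipole adds an independent uniform sign to $\mu_{P_\lambda}(S)-\nu_{P_\lambda}(S)$. A nonempty sum of such signs is negative with probability at least $1/4$. The dipole $(x,y)$ adds $+1$. Thus with probability at least $1/20$ we have $\mu_{P_\lambda}(S)\le\nu_{P_\lambda}(S)$, and then no $T$-optimal flow moves any mass out of $S$.

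Consider the blocks whose row and column indices are both within $\rho$ of those of the block of $x$. There are at most $9\rho^2$ of them, and they belong to at most $36\rho^2$ adjacent pairs. The probability that another dipole has an endpoint in one of them is at most $36\rho^2/K=1/40$.

So with probability at least $1/40$, the mass at $x$ cannot go to $y$, and all endpoints of other dipoles are at distance at least $\rho\lambda$ from $x$. Call the dipole \emph{broken} in this case. Broken dipoles have distinct sources, and in every $T$-optimal flow the unit of mass at each such source travels at least $\rho\lambda$. The expected number of dipoles whose endpoints have different anchors is $\eta_\lambda\cdot2J(J-1)/K$. Hence
\[
\E F_T(P_\lambda)\ge\eta_\lambda\cdot\frac{2J(J-1)}K\cdot\frac{\rho\lambda}{40}=\frac{\eta_\lambda\rho\Lambda_\lambda}{120}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
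For $0\le j\le k$ and $x\in G$, let $v_j(x)$ be the child of the anchor of $x$ at scale $m^j$ that lies on the way to $x$. This is the highest ancestor of $x$ (possibly $x$ itself) that is not big at that scale. For fixed $j$, no node $v_j(x)$ is a proper ancestor of another, so the \emph{cells} $S_j(x)=G(v_j(x))$ partition $G$. Each cell has at most $(Km^j)^2$ points, and $v_{j-1}(x)$ lies in the subtree of $v_j(x)$.

Fix $j\in[k]$, and put $\lambda=m^j$, $J=M/\lambda$ and $\tau=10Km^{j-1}$. We show that for at least $\frac34M^2$ pairs $(x,L)$ with $x\in L$, the path from $v_j(x)$ down to $v_{j-1}(x)$ contains an edge that is light for $L$. For different $j$ these paths share no edges, so this proves the lemma.

\medskip\noindent{\bf Cells at scale $m^j$ are long in both directions.}
For adjacent blocks $B,B'$ of side $\lambda$, let $\eta_{BB'}$ be the probability that independent uniform points of $B$ and $B'$ have different anchors. Pick $x$ uniformly in $B$, and pick $x'$ uniformly among the $\lambda$ points of $B$ in the row of $x$. Both points are uniform in $B$. Comparing each of them with an independent uniform point of $B'$ shows that their anchors differ with probability at most $2\eta_{BB'}$. Since $B$ has at least two neighbors, this probability is at most $\sum_{B'}\eta_{BB'}$. There are at most $2J^2$ adjacent pairs, so its average over the $J^2$ blocks is at most $4\eta_\lambda\le0.04$.

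Group the points of $G$ into classes that have the same block, the same row and the same anchor. By Markov's inequality, all but $8\%$ of the points lie in classes of size at least $\lambda/2$. An anchor has at most $\Delta$ children, so the cells split a class into at most $\Delta$ parts. The parts smaller than $\lambda/(200\Delta)$ hold at most $\lambda/200$ points in total, which is at most $1\%$ of a class of size at least $\lambda/2$. Also, $\lambda/(200\Delta)\ge100\tau$ by the assumption on $m$. So for all but $9\%$ of the points $x$, the cell $S_j(x)$ has at least $100\tau$ points in the row of $x$. The same holds for columns.

\medskip\noindent{\bf Cells at scale $m^{j-1}$ are short in one direction.}
Such a cell $S$ has at most $\tau^2/100$ points. At most $|S|/\tau$ rows contain more than $\tau$ points of $S$, and likewise for columns. So at most $|S|^2/\tau^2\le|S|/100$ points of $S$ lie in both such a row and such a column.

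Combining the two steps, for at least $81\%$ of the points $x$ there is a row or column $L\ni x$ with
\begin{equation}\label{eq:sections}
|L(v_{j-1}(x))|\le\tau\qquad\text{and}\qquad|L(v_j(x))|\ge100\tau .
\end{equation}

\medskip\noindent{\bf Finding a light edge.}
Fix $L$ and a node $v$ of the form $v_j(\cdot)$ with $|L(v)|\ge100\tau$. The nodes reachable downward from $v$ without using a light edge form a single path. At most one node of the form $v_{j-1}(\cdot)$ lies on this path. So among the points $x\in L(v)$ that satisfy \eqref{eq:sections}, at most $\tau\le|L(v)|/100$ have no light edge between $v$ and $v_{j-1}(x)$. Summing over $v$ and over the $2M$ choices of $L$, we lose at most $0.02M^2$ pairs $(x,L)$. At least $0.79M^2$ pairs remain.
\end{proof}

\subsection{Constructing the Dataset}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Put $R=3M^3$ and $g=\lceil s^{1/4}\rceil$. Every flow for a configuration of at most $2M^2$ dipoles in an $M\times M$ grid costs at most $R$. In particular $\gamma M\le R$. Let $D=\lfloor g\gamma M/2\rfloor$, so that
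\begin{equation}\label{eq:D}
\frac\gamma5\cdot2gM<D\le gR/2 .
\end{equation}

\medskip\noindent{\bf Independent copies.}
For $a\in[g]$ let $G_a=[M]^2+(2R(a-1),0)$, and let $Y=\bigcup_aG_a$. These grids are at distance at least $R$ from one another. Draw a configuration $P^{(a)}$ on each $G_a$ as in the hypothesis, independently, and let $P$ be their union. For every tree $T$,
\[
F_T(P)\ge\sum_{a}F_T(P^{(a)}) .
\]
To see this, take an integer flow that attains $F_T(P)$, and consider the cost of the mass that starts in $G_a$. If a unit leaves $G_a$, this cost is at least $R\ge F_T(P^{(a)})$. Otherwise no mass enters $G_a$ either. The restriction of the flow to $G_a$ is then a flow for $P^{(a)}$ that respects all cuts, so again its cost is at least $F_T(P^{(a)})$.

For a fixed $T\in\mathcal T$, the terms of the sum are independent, lie in $[0,R]$, and have means at least $\gamma M$. By Hoeffding's inequality,
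\[
\Pr[F_T(P)\le D]\le\exp\Bigl(-\frac{g\gamma^2}{18M^4}\Bigr)\le\exp(-s^{0.21}) .
\]
From now on we condition $P$ on the event $\len(P)\le2gM$. By Markov's inequality this event has probability at least $1/2$. So the conditional probability that $F_T(P)\le D$ is at most $\delta=2\exp(-s^{0.21})$.

\medskip\noindent{\bf All trees at once.}
Draw $P_1,\ldots,P_N$ independently from the conditioned distribution. Say that $T$ \emph{serves} $i$ if $F_T(P_i)\le D$. This depends on $T$ only through the laminar family of the sets $Y(v)$. That family has at most $2|Y|$ distinct members, and $|Y|=gM^2\le2s^{0.27}$. So the number of possible families is at most $2^{2|Y|^2}\le2^s$. The probability that some $T\in\mathcal T$ serves $s$ or more indices is therefore at most $2^s(N\delta)^s<1$. Fix $P_1,\ldots,P_N$ so that every $T\in\mathcal T$ serves fewer than $s$ indices.

\medskip\noindent{\bf The instance.}
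Let $B=\lceil s^{1/5}\rceil$, and let $p_a=(4gRa,1)$ for $a\in[2B+1]$. Put $o=p_{2B+1}$ and $o'=o+(D,0)$. These points lie outside $Y$. All coordinates that we use are $O(s^{0.48})$, so everything fits in $[s]^2$. Each of $p_1,\ldots,p_{2B}$ is at distance at least $D$ from all other points that we use.

Give each $i\in[N]$ a different \emph{tag}, which is a set containing exactly one of $p_{2b-1},p_{2b}$ for every $b\in[B]$. Let $\kappa_i$ place one unit of mass on each point of the tag and $s-B-|P_i|$ units on $o$. This last number is positive, since $P_i$ has $|P_i|\le2gM^2$ dipoles. Define
\[
\nu_i=\nu_{P_i}+\kappa_i,\qquad\mu_i=\mu_{P_i}+\kappa_i,
\]
and obtain the \emph{decoy} $\mu_i'$ from $\nu_i$ by moving one unit from $o$ to $o'$. All of these measures are integer-valued and have total mass $s$. The queries are the $\nu_i/s$, and the dataset consists of the $\mu_i/s$ and the $\mu_i'/s$. We omit the common factor $1/s$ below.

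We have $W_1(\mu_i,\nu_i)\le\len(P_i)\le2gM$ and $W_1(\mu_i',\nu_i)=D$. For $j\ne i$, some point in the tag of $i$ is at distance at least $D$ from the supports of $\mu_j$ and $\mu_j'$. Hence both are at distance at least $D$ from $\nu_i$. By \eqref{eq:D}, the only $(\gamma/5)$-approximate nearest neighbor of $\nu_i$ is $\mu_i$.

By (F2), for every tree, an optimal flow from $\mu_i'$ to $\nu_i$ moves one unit from $o'$ to $o$ and nothing else. So the estimate for the decoy is exactly $D$. Also by (F2), we have $F_T(\mu_i,\nu_i)=F_T(P_i)$, which exceeds $D$ unless $T$ serves $i$. If none of the $r$ trees serves $i$, then $\mu_i'$ is ranked strictly ahead of $\mu_i$, both by the minimum and by the average, and the query fails. Fewer than $rs$ indices are served by at least one of the trees.
\end{proof}

\subsection{Lower Bounds}

In both theorems we may assume that the ratio multiplying $c$ exceeds a large absolute constant. Otherwise, for small enough $c$ the factor is below $1$, and any instance in which no query occurs in the dataset will do. In particular, we may assume that $s$ is large. Let $M$ be the largest power of two that is at most $s^{1/100}$.

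\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\rho=\lceil\log s\rceil^2$ and $K=1440\rho^2$. Let $m$ be the smallest power of two that is at least $2\cdot10^5\Delta K$, and let $k$ be the largest integer with $m^{k+1}\le M$. Then
\[
k=\Theta\Bigl(\frac{\log s}{\log(\Delta\log s)}\Bigr)\qquad\text{and}\qquad\rho\ge k^2 .
\]
For $j\in[k]$ we have $M/m^j\ge m\ge2K$, so the cloud $P_{m^j}$ is defined. On a given $M\times M$ subgrid $G$, generate $P$ as follows.
\begin{itemize}
\item With probability $1/2$, take $P_L$ for a uniformly random row or column $L$ of $G$.
\item For each $j\in[k]$, with probability $M/(2k\Lambda_{m^j})$, take the cloud $P_{m^j}$.
\item With the remaining probability, take the empty configuration.
\end{itemize}
By \eqref{eq:budget}, the probabilities in the first two items sum to at most $1$, and $\E\len(P)\le M$. There are always at most $2M^2$ dipoles.

Let $T$ have degree at most $\Delta$, and root it at a centroid for $G$. This does not change $F_T$. If $\eta_{m^j}>1/100$ for some $j\in[k]$, then Lemma~\ref{lem:cloud} gives
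\[
\E F_T(P)\ge\frac M{2k}\cdot\frac\rho{12000}\ge\frac{kM}{24000} .
\]
Otherwise Lemma~\ref{lem:light} shows that $\sum_{x\in L}\ell_L(x)$ is at least $\frac38kM$ on average over $L$, and Lemma~\ref{lem:line} gives
\[
\E F_T(P)\ge\frac12\Bigl(2^{-18}\cdot\frac38kM-2M\Bigr).
\]
In both cases $\E F_T(P)\ge\gamma M$ for $\gamma=2^{-21}k-1$. Since $k$ is large, $\gamma\ge5$ and $\gamma=\Omega(k)$. Lemma~\ref{lem:amp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
On a given $M\times M$ subgrid take $P=P_L$, where $L$ is the first row. Then $\len(P)\le M$. Let $\theta=\Delta h/\log s\ge3$ and $k=\lfloor c'\log s/\log\theta\rfloor$, where $c'>0$ is a small absolute constant. We may assume that $k$ is large, and we have $k\le h$.

Let $T$ have degree at most $\Delta$ and height at most $h$. A path from the root to a leaf is determined by the positions of its light edges and by the child taken at each of them. So the number of points $t\in L$ with $\ell_L(t)\le k$ is at most
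\[
\sum_{i\le k}\binom hi\Delta^i\le\Bigl(\frac{eh\Delta}k\Bigr)^k\le\Bigl(\frac{2e}{c'}\,\theta^2\Bigr)^k\le s^{c'(2+\log(2e/c'))}\le s^{1/200}\le\frac M2 .
\]
The second inequality uses $k\ge c'\log s/(2\log\theta)$ and $\log\theta\le\theta$, and the fourth holds once $c'$ is small enough. Hence $\sum_t\ell_L(t)\ge kM/2$, and Lemma~\ref{lem:line} gives $\E F_T(P)\ge(2^{-19}k-2)M$. Now apply Lemma~\ref{lem:amp}.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
{\bf The tree.}
Let $b=\lfloor\sqrt{\Delta-1}\rfloor\ge2$ and $H=\lceil\log_b\Phi\rceil$. For $-1\le j\le H$, take the grid of half-open squares of side $b^j$. Shift all these grids by the same uniform vector in $[0,b^H)^2$. The nodes of the tree are the squares that meet $X$, ordered by inclusion. A square of side $1/b$ contains at most one point and is a leaf. The set $X$ meets at most a $2\times2$ array of squares of side $b^H$, and we add as the root a square of side $b^{H+1}$ that contains them. The degree is at most $b^2+1\le\Delta$, and the height is $H+2\le\log\Phi+3$.

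\medskip\noindent{\bf The flow.}
Let $q=\mu-\nu$. At the leaves, common mass stays in place. Each node $u$ will pass to its parent unmatched mass of total amount $|q(u)|$, all from $\mu$ or all from $\nu$. At an internal node $v$, place the charge $q(u)$ at the center of each child $u$. Find a cheapest partial transport between the centers that matches as much positive charge to negative charge as possible. Match the actual unmatched masses of the children in the same amounts, and pass the rest upward. The resulting flow $f$ respects all cuts, so it is optimal for the tree.

\medskip\noindent{\bf Its cost.}
Let $f^*$ be a flow that attains $W_1(\mu,\nu)$ and uses at most $2s$ pairs; an optimal vertex of the transportation polytope will do. Let $\cut(u)$ be the $f^*$-mass of the pairs with exactly one endpoint in $u$. Then $|q(u)|\le\cut(u)$.

Fix an internal node $v$. Let $f_v^*$ be the part of $f^*$ that runs between different children of $v$, and let $q'(u)$ be its net outflow from a child $u$. Then $\sum_u|q(u)-q'(u)|\le\cut(v)$. Move the endpoints of $f^*_v$ to the centers of the children. By the triangle inequality, the charges $q'$ can be transported between the centers at cost at most $\cost(f_v^*)+O(\sum_u\side(u)\cut(u))$. Removing and adding $O(\cut(v))$ mass turns this into a partial transport of maximum mass for the charges $q$, at an extra cost of $O(\side(v)\cut(v))$. Passing from the centers to the actual points costs another $O(\sum_u\side(u)|q(u)|)$. We sum over $v$ and use that $\cut$ vanishes at the root:
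\[
\cost(f)\le W_1(\mu,\nu)+O(1)\cdot\sum_{x,y}f^*(x,y)\sum_{j=-1}^Hb^j\cdot\mathbf 1\{\text{grid $j$ separates $x$ and $y$}\}.
\]

Grid $j$ separates $x$ and $y$ with probability at most $2\norm{x-y}/b^j$. By a union bound, with probability at least $0.996$ no pair used by $f^*$ is separated by a grid with $b^j>2000s\norm{x-y}$. The grids with $b^j\le\norm{x-y}$ contribute at most $2\norm{x-y}$ to the inner sum. There are $O(1+\log s/\log b)$ other grids, and each contributes at most $2\norm{x-y}$ in expectation. By Markov's inequality, with probability at least $0.99$,
\[
\cost(f)\le O(1+\log s/\log\Delta)\cdot W_1(\mu,\nu).
\]
As in~\cite{BDIRW}, we apply this only to the query and its true nearest neighbor. Every other estimate is at least the corresponding true distance, so the returned distribution is within the stated factor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
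For $X=[s]^2$ we have $\Phi\le\sqrt2s$. So the tree of Theorem~\ref{thm:upper} has height at most $3\log s$, and it gives both upper bounds.

The lower bounds are trivial for bounded $s$, since the factor is at least $1$. For large $s$, take $N=2s$. When $\Delta\ge\log s$, use Theorem~\ref{thm:all} and the inequality $\log(\Delta\log s)\le2\log\Delta$. When the height is limited, use Theorem~\ref{thm:shallow} with $h=\lfloor3\log s\rfloor$. In either case, every admissible tree attains the factor of the theorem on fewer than half of the queries. So for any random choice of the tree, some query succeeds with probability less than $1/2$.
\end{proof}

\end{document}
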